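\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Lip}{Lip}

\title{Stable residual networks are rough paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayer, Friz and Tapia bounded the Lipschitz constant of a residual network in terms of the rough $p$-variation norm of its weights, for $p<3$. We prove the converse. For every $p>1$ and every weight sequence of depth $N$, the best constant in their estimate agrees with the rough path norm up to a factor $\log N$, and this factor is attained. If stability is required to survive weight perturbations of bounded total variation, the dependence on the depth disappears. The infinite-depth limits of such networks, with vanishing increments, are exactly the rough differential equations with an It\^o-type correction. The first result has no counterpart for ordinary differential equations. Its proof amplifies the failure of a residual layer to be undone by the layer with opposite weights.
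\end{abstract}

\maketitle

\section{Introduction}

A Residual Neural Network \cite{HZRS} adds a small correction to its features at every layer. Trained weights, seen as functions of the layer, often look like samples of Brownian motion \cite{CCRX}, and then the product of the layerwise Lipschitz constants grows without bound with the depth. To obtain depth-independent estimates, Bayer, Friz and Tapia \cite{BFT} model the network by the controlled difference equation
\begin{equation}\label{eq:net}
\bx_{k+1}=\bx_k+\sum_{\mu=1}^d f_\mu(\bx_k)\,\theta_k^\mu,\qquad \theta_k=\bw_{k+1}-\bw_k,\quad 0\le k<N.
\end{equation}
Here $\bw=(\bw_0,\dots,\bw_N)$ is a sequence of weights in $\R^d$, and the vector fields $f_\mu$ on $\R^m$ describe the architecture. Write $\Phi^f_\bw$ for the map $\bx_0\mapsto\bx_N$. For $p<3$ they show that
\begin{equation}\label{eq:bft}
\Lip(\Phi^f_\bw)\le C\exp\bigl(C\|f\|^p\,\tn{\bW}_p^p\bigr),
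\end{equation}
where $\tn{\bW}_p$ is the $p$-variation norm of the weights together with their iterated sums.

This leaves open whether the rough path norm measures stability or only bounds it. The layers of a deep network could cancel one another and produce a stable map from very irregular weights. For neural ODEs this does happen. If each layer is replaced by the exact flow of $\sum_\mu\theta^\mu_kf_\mu$, then any weight sequence followed by its reversal gives the identity map, whatever $f$ is. We show that residual networks behave differently: \emph{the estimate \eqref{eq:bft} can be reversed for every single weight sequence.}

Fix $p>1$ and put $q=\lfloor p\rfloor$. For a word $v=\mu_1\cdots\mu_j$ in the letters $1,\dots,d$, of length $|v|=j$, let
\[
S^v_{k,l}=\sum_{k\le t_1<\dots<t_j<l}\theta^{\mu_1}_{t_1}\cdots\theta^{\mu_j}_{t_j},\qquad
|\bW|_{k,l}=\max_{1\le|v|\le q}|S^v_{k,l}|^{1/|v|}.
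\]
We call $|\bW|_{k,l}$ the \emph{size} of the interval $[k,l]$. An interval of size at least $\delta$ is a \emph{$\delta$-block}, and $\cN(\delta)$ is the largest number of non-overlapping $\delta$-blocks. The strong and weak $p$-variation norms are
\[
\tn{\bW}_p=\max_{\mathcal P}\Bigl(\sum_{[k,l]\in\mathcal P}|\bW|_{k,l}^p\Bigr)^{1/p},\qquad
[\bW]_p=\sup_{\delta>0}\delta\,\cN(\delta)^{1/p},
\]
where $\mathcal P$ runs over the partitions of $[0,N]$ with integer endpoints. For $p<3$ the first is equivalent to the norm used in \cite{BFT}.

Fix also a width $m\ge q+4$ and an integer $K\ge q+1$, and set $\|f\|=\max_\mu\max_{0\le i\le K}\|D^if_\mu\|_\infty$. The \emph{stability constant} $\kappa_p(\bw)$ is the smallest $\kappa\ge0$ such that
\begin{equation}\label{eq:kappa}
\Lip(\Phi^f_\bw)\le\exp\bigl(1+\kappa^p\|f\|^p\bigr)\qquad\text{for all } f_1,\dots,f_d\in C^K_{\mathrm b}(\R^m;\R^m).
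\end{equation}
This definition involves only the input--output map and asks nothing of the hidden layers. Our proofs work equally well if the prefactor $e$ is replaced by any larger constant.

\begin{theorem}\label{thm:main}
There is a constant $C=C(p,d,m,K)$ such that the following statements hold for every depth $N$ and every weight sequence $\bw$.
\begin{itemize}
\item[(a)] $\displaystyle \frac{[\bW]_p}{C(\log 2N)^{1-1/p}}\le\kappa_p(\bw)\le C\,[\bW]_p$.
\item[(b)] $\displaystyle \frac{\tn{\bW}_p}{C\log 2N}\le\kappa_p(\bw)\le C\,\tn{\bW}_p$.
\item[(c)] If $\Lip(\Phi^f_\bw)\le e^{\Lambda}$ whenever $\|f\|\le\lambda$, then $\cN(C\lambda^{-1}\log 2N)\le C\Lambda$.
\end{itemize}
The lower bounds in \textup{(a)} and \textup{(b)} are attained, up to constants, at arbitrarily large depths.
\end{theorem}

Thus a supremum over all architectures and all inputs is determined, up to one logarithm, by a quantity that can be computed from the weights in $O(N^2)$ operations. By comparison, the total variation used in the classical theory can be too large by a power of $N$. Part (c) shows that the converse holds scale by scale.

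The depth can be removed altogether if stability is asked to persist under small changes of the weights. Let $\|\bw\|_1=\sum_k|\theta_k|$, with the maximum norm on $\R^d$. A family $\mathcal W$ of weight sequences, of arbitrary depths, is \emph{robustly stable of order $p$} if
\[
\sup\{\kappa_p(\tilde\bw):\ \bw\in\mathcal W,\ \|\tilde\bw-\bw\|_1\le1\}<\infty .
\]

\begin{theorem}\label{thm:robust}
If $\mathcal W$ is bounded in $\tn{\cdot}_p$, then it is robustly stable of order $p$. If $\mathcal W$ is robustly stable of order $p$, then it is bounded in $\tn{\cdot}_r$ for every $r\in(p,q+1)$.
\end{theorem}

As a consequence, the possible scaling limits can be listed without any model for the weights.

\begin{theorem}\label{thm:limits}
Let $(\bw^n)$ be robustly stable of some order, with $\max_k|\theta^n_k|\to0$. Then there are a subsequence, a weakly geometric rough path $\bZ$ on $[0,1]$, and a continuous path $Q$ of symmetric matrices with positive semidefinite increments, with the following property. For every width and all $f_\mu\in C^\infty_{\mathrm b}$, the maps $\Phi^f_{\bw^n}$ converge uniformly along the subsequence to the time-one map of
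\begin{equation}\label{eq:rde}
\mathrm d\bx=\sum_\mu f_\mu(\bx)\,\mathrm d\bZ^\mu-\frac12\sum_{\mu,\nu}Df_\nu(\bx)f_\mu(\bx)\,\mathrm dQ^{\mu\nu}.
\end{equation}
Conversely, every such pair $(\bZ,Q)$ arises from a sequence of this kind.
\end{theorem}

\begin{remark}
Like \eqref{eq:bft}, these results concern all vector fields at once. A particular architecture may be stable for algebraic reasons; constant vector fields are an example. Appendix~\ref{app} shows that it is enough to consider networks $X\mapsto X+\theta_k\sigma(X)$ whose weight matrices are shared across $q+4$ positions. We do not know whether the width $q+4$ is the smallest possible.
\end{remark}

The lower bounds rest on the following mechanism. A layer differs from the exact flow by a term of order $\theta_k^2$, whose sign does not change with that of $\theta_k$. We construct one vector field on $\R^5$ for which this term increases an indefinite quadratic form on tangent vectors, while the first-order term is hyperbolic and preserves the form. An excursion of a scalar driver of height $L$ amplifies the second-order term exponentially in $L$. This beats its smallness once $L$ is a large multiple of $\log N$. Since the form never decreases, later layers cannot undo the gain. A second, periodic network turns large iterated sums into excursions of one hidden feature, which then serves as the scalar driver.

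Upper bounds of the type \eqref{eq:bft} go back to Lyons \cite{Lyo} and Davie \cite{Dav}. Friz and Zhang \cite{FZ} treat equations with jumps for all $p$, and counting blocks in place of taking the $p$-variation is an idea of Cass, Litterer and Lyons \cite{CLL}. Our upper bound combines these methods, and the novelty of the paper lies in the lower bounds. The converse results we know of concern particular drivers. Davie \cite{Dav} gives examples showing that the smoothness assumptions on $f$ are sharp. For random weights, the critical scaling in the depth is identified in \cite{Zha,MFBV}, and rough or Young limits are studied in \cite{GS,BNP}. Lower bounds for the growth of linear equations, or equivalently of signatures, are known for sufficiently regular paths \cite{HL}, for Brownian motion \cite{BoG} and for pure rough paths \cite{BGS}. For general continuous paths they are obstructed by tree-like cancellation \cite{HL,BGLY}. We borrow from Hambly and Lyons \cite{HL} the use of hyperbolic motions to detect a path, and from smooth dynamics \cite{Woj} the use of invariant cones to bound matrix products from below. The effect of pairs of opposite Euler steps has been exploited in optimization by Shugart and Altschuler \cite{SA}.

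Section~\ref{s:tools} collects the discrete tools, and Section~\ref{s:upper} proves the upper bound. The lower bounds and their sharpness are in Section~\ref{s:lower}. Section~\ref{s:limits} contains the proofs of Theorems~\ref{thm:robust} and~\ref{thm:limits}. Positive constants $c,C$ may change from line to line and never depend on $N$ or on the individual sequence $\bw$.

\section{Elements of discrete rough analysis}\label{s:tools}

\subsection{Weak and strong variation}
If $\delta_1\ge\delta_2\ge\cdots$ are the sizes of non-overlapping intervals, then $i\le\cN(\delta_i)$ whenever $\delta_i>0$. Hence
\begin{equation}\label{eq:sorted}
\delta_i\le[\bW]_p\,i^{-1/p}.
\end{equation}
A partition has at most $N$ intervals, so
\begin{equation}\label{eq:ws}
[\bW]_p\le\tn{\bW}_p\le(1+\log N)^{1/p}[\bW]_p .
\end{equation}
In particular, part (b) of Theorem~\ref{thm:main} follows from part (a).

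The interval $[t,t+1]$ has size $|\theta_t|$. If the $i$-th largest of the numbers $|\theta_t|$ is at most $Ai^{-1/p}$ for every $i$, then for all $\lambda>0$
\begin{equation}\label{eq:big}
\sum_{t:\ \lambda|\theta_t|>1}\lambda|\theta_t|\le\sum_{i<(\lambda A)^p}\lambda A\,i^{-1/p}\le\frac p{p-1}(\lambda A)^p .
\end{equation}

\subsection{Lifting the weights}
The sums $S^v_{k,l}$ with $|v|\le q$ are the coordinates of $\prod_{t=k}^{l-1}(1+\theta_t)$ in the tensor algebra over $\R^d$ truncated at degree $q$.

\begin{lemma}\label{lem:insert}
Let $a_t,b_t$, $k\le t<l$, be elements of this algebra with scalar parts $1$ and $0$ respectively. Suppose that for $1\le|v|\le q$ the $v$-coordinate of every product $a_sa_{s+1}\cdots a_t$ is bounded by $\delta^{|v|}$, and that $\sum_t|b_t^v|\le\delta^{|v|}$. Then the $v$-coordinate of $\prod_t(a_t+b_t)$ is bounded by $C\delta^{|v|}$.
\end{lemma}

\begin{proof}
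Expand the product according to the positions $t_1<\dots<t_j$ at which $b$ is chosen. Only $j\le q$ contributes. Fix $j$ and a splitting of $v$ into $2j+1$ consecutive words. Bound the $j+1$ products of $a$'s by the first hypothesis, and sum over $t_1,\dots,t_j$ using the second. The result is at most $\delta^{|v|}$, and the number of splittings is bounded.
\end{proof}

Apply this on each interval $[k,l]$ with $a_t=1+\theta_t$ and $b_t=\tilde\theta_t-\theta_t$, taking for $\delta$ the sum of the norms $\tn{\bW}_p$ and $\|\tilde\bw-\bw\|_1$ restricted to $[k,l]$. Summing $p$-th powers over a partition gives
\begin{equation}\label{eq:transl}
\tn{\tilde\bW}_p\le C\bigl(\tn{\bW}_p+\|\tilde\bw-\bw\|_1\bigr).
\end{equation}

Taylor expansions of \eqref{eq:net} involve the larger iterated-sums signature of \cite{DET}. An \emph{extended word} $v=\alpha_1\cdots\alpha_j$ has nonzero multi-indices $\alpha_i\in\mathbb N^d$ as letters, and its weight is $|v|=\sum_i|\alpha_i|$. Define $S^v_{k,l}$ as before, using the monomials $\theta_t^{\alpha_i}$, and let $S^\emptyset=1$. Chen's identity reads
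\[
S^v_{k,n}=\sum_{v'v''=v}S^{v'}_{k,l}S^{v''}_{l,n},\qquad k\le l\le n.
\]
The extra sums need no separate control.

\begin{lemma}\label{lem:ext}
If every subinterval of $[k,l]$ has size at most $\delta$, then $|S^v_{k,l}|\le C\delta^{|v|}$ for all extended words of weight at most $q$.
\end{lemma}

\begin{proof}
Only words $v=v'\alpha v''$ with $|\alpha|\ge2$ need an argument, so we may assume $q\ge2$. Then
\begin{equation}\label{eq:qv}
\sum_{t=k}^{l-1}(\theta_t^\mu)^2=(S^\mu_{k,l})^2-2S^{\mu\mu}_{k,l}\le3\delta^2 ,
\end{equation}
and therefore $\sum_t|\theta^\alpha_t|\le C\delta^{|\alpha|}$. Since $S^v_{k,l}=\sum_tS^{v'}_{k,t}\,\theta_t^\alpha\,S^{v''}_{t+1,l}$, the claim follows by induction on the number of letters.
\end{proof}

\subsection{Sewing}
A \emph{control} is a nonnegative array with $\omega_{k,l}+\omega_{l,n}\le\omega_{k,n}$. We use the discrete Sewing Lemma in the following form; see \cite{Lyo,Dav} or the proof in \cite[Section~3.3]{BFT}. If $\beta>1$ and $|\Xi_{k,n}-\Xi_{k,l}-\Xi_{l,n}|\le A\omega_{k,n}^\beta$ for all $k<l<n$, then
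\begin{equation}\label{eq:sew}
\Bigl|\Xi_{k,l}-\sum_{t=k}^{l-1}\Xi_{t,t+1}\Bigr|\le C_\beta A\,\omega_{k,l}^\beta .
\end{equation}

\section{Stability in weak $p$-variation}\label{s:upper}

In this section the width $m\ge1$ is arbitrary. Fix $r\in(p,q+1)$. Let $\omega_{k,l}$ be the $r$-th power of $\tn{\bW}_r$ restricted to $[k,l]$, which is a control, and put $\delta_{k,l}=\omega_{k,l}^{1/r}$. The proof of the next lemma uses the smoothing argument for unbounded rough drivers \cite{BaG,DGHT}.

\begin{lemma}\label{lem:local}
There is $\eta\in(0,1]$ such that $\|f\|\le1$ and $\delta_{0,N}\le\eta$ imply $\Lip(\Phi^f_\bw)\le2$.
\end{lemma}

\begin{proof}
For $u\colon\R^m\to\R$ let $\|u\|_s=\max_{1\le i\le s}\|D^iu\|_\infty$, and define
\[
\cD_\alpha u(x)=\frac1{\alpha!}\,\partial_\theta^\alpha\, u\Bigl(x+\sum_\mu\theta^\mu f_\mu(x)\Bigr)\Big|_{\theta=0},\qquad
\cD_{\alpha_1\cdots\alpha_j}=\cD_{\alpha_1}\cdots\cD_{\alpha_j}.
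\]
Since $K\ge q+1$, we have $\|\cD_vu\|_{s-|v|}\le C\|u\|_s$ for $|v|<s\le q+2$.

Let $\bx,\tilde\bx$ solve \eqref{eq:net}. Put $\Delta=\max_k|\bx_k-\tilde\bx_k|$ and $\ell_k(u)=u(\bx_k)-u(\tilde\bx_k)$, so that $|\ell_k(u)|\le\Delta\|u\|_1$. For $0\le j\le q$ consider the remainder
\[
R^j_{k,l}(u)=\ell_l(u)-\sum_{0\le|v|\le j}S^v_{k,l}\,\ell_k(\cD_vu),
\]
where the sum is over extended words. Taylor's formula and Chen's identity give
\begin{gather}
|R^q_{t,t+1}(u)|\le C\Delta|\theta_t|^{q+1}\|u\|_{q+2},\label{eq:onestep}\\
R^q_{k,n}(u)-R^q_{k,l}(u)-R^q_{l,n}(u)=\sum_{1\le|v|\le q}S^v_{l,n}\,R^{q-|v|}_{k,l}(\cD_vu).\label{eq:dR}
\end{gather}
Let $M$ be the least constant such that $|R^q_{k,l}(u)|\le M\delta_{k,l}^{q+1}\|u\|_{q+2}$ for all $k<l$ and all $u$. It is finite, because there are finitely many intervals and all remainders vanish when $\delta_{k,l}=0$.

Let $j<q$, $\|\varphi\|_{j+2}\le1$ and $0<h\le1$. Mollifying at scale $h$ with a kernel whose moments of orders $1,\dots,q+1$ vanish, we obtain $\varphi_h$ with
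\[
\|\varphi-\varphi_h\|_i\le Ch^{j+2-i}\ \ (i\le j+2),\qquad
\|\varphi_h\|_i\le Ch^{j+2-i}\ \ (j+2\le i\le q+2).
\]
We write
\[
R^j_{k,l}(\varphi)=R^j_{k,l}(\varphi-\varphi_h)+R^q_{k,l}(\varphi_h)+\sum_{j<|v|\le q}S^v_{k,l}\,\ell_k(\cD_v\varphi_h).
\]
With $\delta=\delta_{k,l}$, Lemma~\ref{lem:ext} bounds this by $CM\delta^{q+1}h^{j-q}+C\Delta\sum_{i=0}^q\delta^ih^{j+1-i}$. Choosing $h=b\delta$, where $1\le b\le1/\eta$, we get
\[
|R^j_{k,l}(\varphi)|\le C\,(M/b+b^q\Delta)\,\delta_{k,l}^{j+1}.
\]
So the right-hand side of \eqref{eq:dR} is at most $C(M/b+b^q\Delta)\,\omega_{k,n}^{(q+1)/r}\|u\|_{q+2}$. By \eqref{eq:sew} and \eqref{eq:onestep}, $M\le C(M/b+b^q\Delta)$. Fix $b=2C$ and require $\eta\le1/b$. Then $M\le C'\Delta$.

Testing with linear functions $u$ now gives $|\bx_l-\tilde\bx_l|\le|\bx_0-\tilde\bx_0|+C\eta\Delta$ for every $l$. For small $\eta$ this yields $\Delta\le2|\bx_0-\tilde\bx_0|$.
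\end{proof}

\begin{proposition}\label{prop:upper}
For every width, $\Lip(\Phi^f_\bw)\le2\exp(C\|f\|^p[\bW]_p^p)$.
\end{proposition}

\begin{proof}
By scaling we may assume $\|f\|=1$. Let $A=[\bW]_p$. Put $k_0=0$, and let $k_{i+1}$ be the first index with $\delta_{k_i,k_{i+1}}>\eta$, as long as there is one. Let $k_n$ be the last index obtained. Each $[k_i,k_{i+1}]$ has a partition for which $\sum\min(|\bW|_{k,l},\eta)^r\ge\eta^r$. By \eqref{eq:sorted},
\[
n\eta^r\le\int_0^\infty\min(At^{-1/p},\eta)^r\,\mathrm dt= C\eta^{r-p}A^p ,
\]
so $n\le CA^p$. The network consists of $n+1$ possibly empty pieces covered by Lemma~\ref{lem:local}, separated by the single layers $t=k_i-1$, $1\le i\le n$. Such a layer has Lipschitz constant at most $\exp(d|\theta_t|)$. By \eqref{eq:sorted} and \eqref{eq:big}, the sum of these $|\theta_t|$ is at most $n+CA^p$.
\end{proof}

This proves the upper bounds in Theorem~\ref{thm:main}. The weak norm also reaches the critical exponent of Brownian weights.

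\begin{example}
Let the $\theta_t$, $t\ge0$, be independent centered Gaussian vectors with covariance $I/N$. Then $[\bW]_2$, and hence $\kappa_2(\bw)$, is bounded in probability uniformly in $N$.

To see this, let $\tau_0=0$ and let $\tau_{i+1}$ be the first $l$ with $|\bW|_{\tau_i,l}\ge\delta/3$. By Chen's identity every $\delta$-block $[k,l]$ satisfies $k<\tau_i\le l$ for some $i$. The gaps $\tau_{i+1}-\tau_i$ are i.i.d., and Doob's inequality gives $\mathbb P(\tau_1\le t)\le Ct/(N\delta^2)$. Hence $\mathbb E\exp(-\tau_1/(c\delta^2N))\le e^{-1/3}$ for a small $c$, and
\[
\mathbb P(\cN(\delta)\ge j)\le\exp\bigl(1/(c\delta^2)-j/3\bigr).
\]
Apply this with $\delta=2^{-i}\sqrt R$, $i\ge0$, and $j=\lceil R^2/\delta^2\rceil$. Together with $\mathbb P(\cN(\sqrt R)\ge1)\le C/R$, it gives $\mathbb P([\bW]_2>2R)\le C/R$.
\end{example}

\section{Instability of controlled difference equations}\label{s:lower}

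\subsection{The scalar case}
The following lemma is the heart of the paper. For $\zeta\in\R$ write $\bar\zeta=\zeta$ if $|\zeta|\le1$, and $\bar\zeta=0$ otherwise.

\begin{lemma}\label{lem:amp}
There is a vector field $g\in C^\infty_{\mathrm b}(\R^5;\R^5)$ with the following property. Given real numbers $\zeta_0,\dots,\zeta_{N-1}$, let $\Psi$ be the input--output map of $\xi_{t+1}=\xi_t+g(\xi_t)\zeta_t$. Then there are numbers $\gamma_t$ such that
\begin{equation}\label{eq:gamma}
\gamma_t\ge\log(1+2\zeta_t^2),\qquad\sum_{t=0}^{N-1}\gamma_t\le2\log\Lip(\Psi),
\end{equation}
and, for all $0\le k<l<N$,
\begin{equation}\label{eq:amp}
|\zeta_k\zeta_l|\,\exp\Bigl|\sum_{t=k}^{l-1}\bar\zeta_t\Bigr|\le\exp\Bigl(22\sum_{t=k}^{l}\gamma_t\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We proceed in three steps.

\emph{Step 1. The vector field.} Consider the matrices
\[
H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
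P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\Omega=\mathrm i(I+2P),\quad A=H+\Omega .
\]
The matrix $\Omega$ is skew-Hermitian, has norm $3$ and commutes with $P$. On $\R\times\mathbb C^2=\R^5$ set
\[
g(y,u)=\bigl(1,\ \chi(u)\,e^{y\Omega}Ae^{-y\Omega}u\bigr),
\]
where $\chi$ is a smooth compactly supported function equal to $1$ near the origin. Since $e^{y\Omega}$ is unitary, $g\in C_{\mathrm b}^\infty$.

The solution started at $(0,0)$ is $(y_t,0)$, with $y_t=\sum_{s<t}\zeta_s$. Let $(0,e^{y_t\Omega}z_t)$ be its derivative with respect to the input in the direction $(0,z_0)$, where $z_0=(1,1)/\sqrt2$. Then
\[
z_{t+1}=e^{-\zeta_t\Omega}(I+\zeta_tA)z_t,\qquad |z_N|\le\Lip(\Psi).
\]

\emph{Step 2. A monotone form.} Let $J(z)=z^*Pz=2\operatorname{Re}(\overline{z^1}z^2)$. This form is preserved by $e^{-\zeta\Omega}$. Moreover $A^*P+PA=0$, so
\[
J(z_{t+1})=J(z_t)+\zeta_t^2J(Az_t).
\]
From $Az=\bigl((1+\mathrm i)z^1+2\mathrm iz^2,\ 2\mathrm iz^1+(\mathrm i-1)z^2\bigr)$ we compute
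\[
J(Az)=4|z|^2-4\operatorname{Im}(\overline{z^1}z^2)+4J(z)\ge2|z|^2+4J(z).
\]
Write $J_t=J(z_t)$. As $J_0=1$, induction shows that $J_t\ge1$ and
\begin{equation}\label{eq:mono}
J_{t+1}\ge J_t+2\zeta_t^2|z_t|^2 .
\end{equation}
Put $\gamma_t=\log(J_{t+1}/J_t)$ and $\varrho_t=|z_t|^2/J_t\ge1$. Then $e^{\gamma_t}\ge1+2\zeta_t^2\varrho_t$ and $\sum_t\gamma_t=\log J_N\le2\log|z_N|$. This proves \eqref{eq:gamma}.

\emph{Step 3. One coordinate must contract.} For every real $\zeta$,
\[
\|e^{-\zeta\Omega}(I+\zeta A)-I-\zeta H\|\le\|I+\zeta\Omega-e^{\zeta\Omega}\|+|\zeta|\,\|e^{-\zeta\Omega}-I\|\le8\zeta^2 .
\]
Also $J_t\le2|z_t^1||z_t|$, which gives $|z_t|\le2\varrho_t|z_t^1|$. Therefore
\[
|z^1_{t+1}|\le\bigl(|1+\zeta_t|+16\zeta_t^2\varrho_t\bigr)|z^1_t|
\le e^{\bar\zeta_t}(1+44\zeta_t^2\varrho_t)|z^1_t|
\le e^{\bar\zeta_t+22\gamma_t}|z^1_t| .
\]
For the middle inequality, use $|1+\zeta|\le e^\zeta$ and $16\le44e^\zeta$ when $|\zeta|\le1$, and $|1+\zeta|\le1+\zeta^2$ otherwise. The same estimate holds for $z^2$, with $-\bar\zeta_t$ in place of $\bar\zeta_t$. Iterating, and choosing the coordinate for which the sum of these terms is nonpositive, we find
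\[
J_l\le2|z_l|\min(|z_l^1|,|z^2_l|)\le2|z_l||z_k|\exp\Bigl(-\Bigl|\sum_{t=k}^{l-1}\bar\zeta_t\Bigr|+22\sum_{t=k}^{l-1}\gamma_t\Bigr).
\]
On the other hand, \eqref{eq:mono} gives
\[
2|\zeta_k\zeta_l|\,|z_k||z_l|\le(J_{k+1}J_{l+1})^{1/2}\le e^{\gamma_l}J_l .
\]
Combining the last two displays proves \eqref{eq:amp}.
\end{proof}

The factor $|\zeta_k\zeta_l|$ can be traded for a logarithm of the depth. For all $0\le k<l\le N$,
\begin{equation}\label{eq:trim}
\Bigl|\sum_{t=k}^{l-1}\bar\zeta_t\Bigr|\le2+2\log N+22\sum_{t=k}^{l-1}\gamma_t .
\end{equation}
Indeed, the terms with $|\zeta_t|<1/N$ have total absolute value at most $1$. If fewer than two other terms are present, the left-hand side is at most $2$. Otherwise let $k'<l'$ be the first and the last of them. Apply \eqref{eq:amp} to $k',l'$, and use $|\bar\zeta_{l'}|\le1$.

The lemma also controls individual layers.

\begin{lemma}\label{lem:steps}
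If $\kappa_p(\bw)\le\kappa$, then the $i$-th largest of the numbers $|\theta_t|$ is at most $C\kappa i^{-1/p}$.
\end{lemma}

\begin{proof}
We may assume $\kappa>0$. Take $f_\mu=\lambda g$ for one index $\mu$, let the other vector fields vanish, and leave the remaining $m-5$ coordinates idle. Apply \eqref{eq:gamma} with $\zeta_t=\lambda\theta_t^\mu$ and sum over $\mu$:
\[
\sum_t\log(1+2\lambda^2|\theta_t|^2)\le C(1+\kappa^p\lambda^p).
\]
For $\lambda=i^{1/p}/\kappa$ the right-hand side is at most $2Ci$, so the $i$-th largest term on the left is at most $2C$.
\end{proof}

For instance, if half of the increments have size at least $cN^{-1/2}$, then $\kappa_p(\bw)\ge c'N^{1/p-1/2}$. So for Brownian weights the divergence of \eqref{eq:bft} at $p<2$, discussed in \cite{BFT}, is shared by the optimal constant.

\subsection{From iterated sums to hidden features}
Call a $\delta$-block $[k,l]$ \emph{minimal} if $|\bW|_{k,t}<\delta$ for $k\le t<l$. Every $\delta$-block can be shortened to a minimal one.

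Iterated sums solve triangular linear equations. These have unbounded coefficients, and they would have to be restarted at each block. We avoid both difficulties by making the equations periodic and choosing the input at random.

\begin{proposition}\label{prop:tower}
Suppose we are given $n\ge1$ non-overlapping minimal $\delta$-blocks and a number $L\ge1$. Then there are vector fields $f$ on $\R^m$ and real numbers $\zeta_t$ such that
\[
\|f\|\le CL/\delta,\qquad|\zeta_t|\le L|\theta_t|/\delta,\qquad\Lip(\Psi)\le\Lip(\Phi^f_\bw),
\]
where $\Psi$ is the map of Lemma~\ref{lem:amp}. Moreover, at least $cn$ of the given blocks $[k,l]$ are \emph{good}, in the sense that
\begin{equation}\label{eq:good}
\Bigl|\sum_{t=k}^{l-1}\zeta_t\Bigr|\ge cL,\qquad
|\zeta_t|\ge\frac{cL}\delta\min_\mu|\theta^\mu_t|\quad\text{for }t\in\{k-1,l\}\cap[0,N-1].
\end{equation}
\end{proposition}

\begin{proof}
There are at most $qd^q$ words. So one word $v=\mu_1\cdots\mu_j$, with $j\le q$, satisfies $|S^v_{k,l}|\ge\delta^j$ on at least $n/(qd^q)$ of the blocks. We keep only these.

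Fix a smooth $4$-periodic function $s$ with $|s|\le2$, with $s(y)=y$ on $[-1,1]$, and with finitely many zeros in a period. With the convention $s(y^0_t)=1$, consider the system
\begin{equation}\label{eq:tower}
y^i_{t+1}=y^i_t+\frac{s(y_t^{i-1})\,\theta^{\mu_i}_t}{3\delta},\qquad1\le i\le j,
\end{equation}
and put $\zeta_t=L(y^j_{t+1}-y^j_t)$. Each step of \eqref{eq:tower} is triangular and preserves the uniform measure on $(\R/4\mathbb Z)^j$. We choose $y_0$ uniformly at random, so that every $y_t$ is uniform modulo $4$.

Consider one block $[k,l]$. Let $\phi\in[-2,2)^j$ represent $y_k$ modulo $4$, and set $\phi^0=1$. If $s(y^{i-1}_t)$ is replaced by $y^{i-1}_t$ for $i\ge2$, the solution of \eqref{eq:tower} starting from $\phi$ at time $k$ is
\[
\hat y^i_t=\phi^i+\sum_{h=0}^{i-1}\phi^h(3\delta)^{h-i}S^{\mu_{h+1}\cdots\mu_i}_{k,t}.
\]
Suppose that $\phi\in[-\frac12,\frac12]^j$, which has probability $4^{-j}$. By minimality, $|\hat y^i_t|\le\frac12+\sum_{h\ge1}3^{-h}=1$ for $k\le t<l$. Hence $y$ and $\hat y$ have the same increments on $[k,l]$, and
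\[
y^j_l-y^j_k=(3\delta)^{-j}S^v_{k,l}+(\text{a linear form in }\phi^1,\dots,\phi^{j-1}).
\]
For at least one of $\phi$ and $-\phi$, this has absolute value at least $3^{-j}$. Thus $|y^j_l-y^j_k|\ge3^{-q}$ with probability at least $4^{-q}/2$.

Choose $c_0\in(0,1]$ so small that $|s|<c_0$ on at most a fraction $4^{-q}/8$ of a period. With probability at least $4^{-q}/4$, we then also have $|s(y_t^{j-1})|\ge c_0$ at the (at most two) times $t$ in \eqref{eq:good}, and the block is good. By linearity of expectation, some value of $y_0$ makes at least $cn$ blocks good. We fix this value.

Finally, take as state $(y^1,\dots,y^{j-1},\xi)\in\R^{j+4}$. Let the $y^i$ follow \eqref{eq:tower}, and let
\begin{equation}\label{eq:xi}
\xi_{t+1}=\xi_t+\frac L{3\delta}\,s(y^{j-1}_t)\,g(\xi_t)\,\theta_t^{\mu_j}.
\end{equation}
After adding idle coordinates, this is a system of the form \eqref{eq:net} with $\|f\|\le CL/\delta$. For our fixed $y_0$, the map $\xi_0\mapsto\xi_N$ is $\Psi$.
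\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It remains to prove the lower bound. If $\kappa_p(\bw)=0$, then $\bw$ is constant by Lemma~\ref{lem:steps}. Otherwise we may assume $\kappa_p(\bw)=1$, because both sides are homogeneous of degree one in $\bw$.

Let $n=\cN(\delta)\ge1$, and apply Proposition~\ref{prop:tower} with $L=C_1\log2N$, where $C_1$ is a large constant. By \eqref{eq:gamma} and \eqref{eq:kappa}, and by Lemma~\ref{lem:steps} and \eqref{eq:big}, respectively,
\begin{equation}\label{eq:budget}
\sum_t\gamma_t\le2+C(L/\delta)^p,\qquad\sum_t|\zeta_t-\bar\zeta_t|\le C(L/\delta)^p .
\end{equation}
Let $n'\ge\max(cn,1)$ be the number of good blocks. Summing \eqref{eq:trim} over them gives
\[
n'cL\le n'(2+2\log N)+44+C(L/\delta)^p .
\]
If $C_1$ is large, the first two terms on the right add up to at most half of the left-hand side. Hence $\cN(\delta)\le CL^{p-1}\delta^{-p}$ for every $\delta>0$, as claimed.
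\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Use the same $L$, and take $\delta=C_2L/\lambda$ with $C_2$ so large that the vector fields of Proposition~\ref{prop:tower} have norm at most $\lambda$. On each good block the $\gamma_t$ add up to at least $1$. This follows from \eqref{eq:gamma} if the block contains a step with $|\zeta_t|>1$, and from \eqref{eq:trim} if it does not. Therefore $c\,\cN(\delta)\le\sum_t\gamma_t\le2\Lambda$.
\end{proof}

\subsection{Sharpness of the logarithms}
An \emph{excursion of height $\delta$} consists of $M$ layers with increment $(\delta/M)e_1$, followed by $M$ layers with increment $-(\delta/M)e_1$.

\begin{lemma}\label{lem:exc}
Let $a=\delta\|f\|$. The map computed by an excursion of height $\delta$ has Lipschitz constant at most $\min(e^{2a},\,1+2e^{6a}/M)$.
\end{lemma}

\begin{proof}
Put $h=\delta/M$ and $\varepsilon=a/M$. The first bound follows from $(1+\varepsilon)^{2M}\le e^{2a}$. For the second, let $x_0,\dots,x_M$ be the features on the way up, and $x'_M=x_M,x'_{M-1},\dots,x'_0$ those on the way down. Then
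\[
|x'_j-x_j|\le(1+\varepsilon)|x'_{j+1}-x_{j+1}|+\varepsilon^2,
\]
so $|x_j'-x_j|\le a\varepsilon e^a$. The Jacobian $G_j$ of $x_j\mapsto x'_j$ satisfies $G_M=I$ and
\[
G_j=(I-hDf_1(x'_{j+1}))\,G_{j+1}\,(I+hDf_1(x_j)).
\]
Consequently $\|G_j-I\|\le(1+\varepsilon)^2\|G_{j+1}-I\|+\varepsilon^2(2+ae^a)$. Iterating gives
\[
\|G_0-I\|\le a^2e^{2a}(2+ae^a)/M\le2e^{6a}/M .\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Fix an integer $L\ge1$. For $i=1,\dots,L$ take $n_i=\lceil2^{ip}\rceil$ excursions of height $2^{-i}$, all with $M=\lceil2e^{6L}\sum_in_i\rceil$, and concatenate them. Then $\log2N\le CL$. Words of length one already give $[\bW]_p\ge1$ and $\tn{\bW}_p\ge L^{1/p}$.

Let $\lambda=\|f\|$. By Lemma~\ref{lem:exc}, the excursions with $\lambda2^{-i}\le L$ contribute at most $1$ in total to $\log\Lip(\Phi^f_\bw)$. The others contribute at most
\[
\sum_{i\ge1:\ 2^i<\lambda/L}2\lambda\,2^{-i}n_i\le C\lambda^pL^{1-p}.
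\]
Thus $\kappa_p(\bw)\le CL^{1/p-1}$, which matches both lower bounds.
\end{proof}

\begin{remark}
After multiplication by $L^{1-1/p}$, these sequences have bounded $\kappa_p$ and unbounded oscillation. So the perturbations in Theorem~\ref{thm:robust} cannot be omitted.
\end{remark}

\section{Depth-uniform stability}\label{s:limits}

\subsection{Robustly stable families}
The depth entered our argument only through \eqref{eq:trim}, where we looked for two steps that are not too small. A small perturbation of the weights can supply such steps.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The first assertion follows from \eqref{eq:transl} and Theorem~\ref{thm:main}(b). For the second, we let constants depend on the supremum in the definition of robust stability. Let $\bw\in\mathcal W$ and $\delta\le1$, and suppose that $\bw$ has $n\ge1$ non-overlapping $\delta$-blocks. We claim that
\begin{equation}\label{eq:count}
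n\le C(\log2n)^{p-1}\delta^{-p}.
\end{equation}

We may assume that $n\ge3$ and that the blocks are minimal. Number them from left to right, and keep those with numbers $2,5,\dots,3\lfloor n/3\rfloor-1$. For each retained block $[k,l]$ the layers $k-1$ and $l$ exist, and the sets of layers $\{k-1,\dots,l\}$ are pairwise disjoint. In the layers $k-1$ and $l$, replace every component of $\theta$ of absolute value less than $1/(2n)$ by $1/(2n)$. The new sequence $\tilde\bw$ satisfies $\|\tilde\bw-\bw\|_1\le1$, and the retained blocks are minimal $\delta$-blocks for it.

Apply Proposition~\ref{prop:tower} to $\tilde\bw$ and these blocks, with $L=C_1\log2n$. Since $\kappa_p(\tilde\bw)\le C$, the bounds \eqref{eq:budget} hold. For a good block we have $|\zeta_{k-1}|,|\zeta_l|\ge c/(2n)$, so \eqref{eq:amp} gives
\[
\Bigl|\sum_{t=k}^{l-1}\bar\zeta_t\Bigr|\le1+2\log(2n/c)+22\sum_{t=k-1}^{l}\gamma_t .
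\]
Summing over the $n'\ge\max(c\lfloor n/3\rfloor,1)$ good blocks, we obtain
\[
n'cL\le n'\bigl(1+2\log(2n/c)\bigr)+44+C(L/\delta)^p .
\]
For large $C_1$ this proves \eqref{eq:count}.

In particular $\cN(1)\le C$. Every interval splits into at most $\cN(1)$ minimal $1$-blocks and a remainder of size less than $1$. A minimal $1$-block is an interval of size less than $1$ followed by one layer, and $|\theta_t|\le C$ by Lemma~\ref{lem:steps}. By Chen's identity, all sizes are therefore bounded by a constant.

Now let $\delta_1\ge\delta_2\ge\cdots$ be the nonzero sizes in a partition. Applying \eqref{eq:count} with $n=i$ and $\delta=\min(\delta_i,1)$ gives $\delta_i^p\le C(\log2i)^{p-1}/i$. Hence $\sum_i\delta_i^r\le C_r$ for $r>p$.
\end{proof}

\subsection{Infinite-depth limits}
We use two standard facts from \cite[Chapters~8 and~9, Section~12.1]{FV}.
\begin{itemize}
\item Every weakly geometric $r$-rough path is a uniform limit of lifts of piecewise linear paths, with bounded $r$-variation norms.
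\item Suppose that $\bZ^n\to\bZ$ uniformly with bounded $r$-variation norms, and that $Q^n\to Q$ uniformly with bounded total variation. Then for $f_\mu\in C_{\mathrm b}^\infty$ the solutions of \eqref{eq:rde} converge, uniformly in the initial point.
\end{itemize}

Given $\bw$, let $\bZ(\bw)$ be the lift by iterated integrals of its piecewise linear interpolation. Let $Q(\bw)$ be the piecewise linear path with increments $\theta_t\otimes\theta_t$.

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
\emph{Step 1. Compactness.} By Theorem~\ref{thm:robust}, $\tn{\bW^n}_r$ is bounded for some $r$. Then $\sum_t|\theta^n_t|^2$ is bounded. This follows from \eqref{eq:qv} if $r\ge2$, and from $\sum_t|\theta^n_t|^r\le C$ otherwise.

Between integer times, the increments of $\bZ(\bw^n)$ are the products of $\exp\theta^n_t$. Apply Lemma~\ref{lem:insert} with $a_t=1+\theta_t^n$ and $b_t=\exp\theta_t^n-a_t$, using \eqref{eq:qv}. It bounds the homogeneous norm of the increment over $[k,l]$ by $C$ times $\tn{\bW^n}_r$ restricted to $[k,l]$. A general interval consists of an interval of this kind and at most two parts of single steps. Over any partition, these parts contribute at most $C\sum_t|\theta_t^n|^r$ to the sum of $r$-th powers. So $\bZ(\bw^n)$ is bounded in $r$-variation, and $Q(\bw^n)$ is bounded in total variation.

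After a reparametrization on $[0,1]$, these paths are uniformly $1/r$-H\"older and uniformly Lipschitz, respectively. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a pair $(\bZ,Q)$ of the required kind.

\emph{Step 2. Convergence of the networks.} Let $F_n$ be the time-one map of the ordinary differential equation \eqref{eq:rde} driven by $(\bZ(\bw^n),Q(\bw^n))$. By Taylor expansion, its flow over the $t$-th step differs from the $t$-th layer by $O(|\theta_t^n|^3)$, uniformly in space, because the second-order terms cancel. By Proposition~\ref{prop:upper}, the maps from any hidden layer to the output are uniformly Lipschitz. Replacing the layers by flows one at a time, starting from the input, gives
\[
\|\Phi^f_{\bw^n}-F_n\|_\infty\le C_f\max_t|\theta^n_t|\sum_t|\theta_t^n|^2\longrightarrow0 .
\]
Along the subsequence, $F_n$ converges to the time-one map of \eqref{eq:rde}.

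\emph{Step 3. Every pair occurs.} Let $(\bZ,Q)$ be given. We may regard $\bZ$ as a weakly geometric $r$-rough path with $r>2$. Choose piecewise linear paths $Z^n$ as in the first fact above. Choose a partition $(t_i)$ of mesh at most $1/n$, containing the break points of $Z^n$, such that $\sum_i|Z^n_{t_{i+1}}-Z^n_{t_i}|^2\le1/n$. Write
\[
Q_{t_{i+1}}-Q_{t_i}=2\sum_{\mu=1}^de_{i,\mu}\otimes e_{i,\mu}.
\]
To the cell $[t_i,t_{i+1}]$ assign $2d+1$ layers, with increments
\[
Z^n_{t_{i+1}}-Z^n_{t_i},\quad e_{i,1},\ -e_{i,1},\ \dots,\ e_{i,d},\ -e_{i,d}.
\]
This defines $\bw^n$. Its increments tend to zero uniformly, $\sum_t|\theta_t^n|^2$ is bounded, and $Q(\bw^n)\to Q$ uniformly.

Since $\exp(e)\exp(-e)=1$, the path $\bZ(\bw^n)$ agrees with the lift of $Z^n$ at the times $t_i$. The lengths traveled within the cells tend to zero uniformly, and the sum of their $r$-th powers is bounded. Hence $\bZ(\bw^n)\to\bZ$ uniformly, with bounded $r$-variation norms.

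Now apply Lemma~\ref{lem:insert} with $a_t=\exp\theta_t^n$ and $b_t=1+\theta_t^n-a_t$. It bounds $|\bW^n|_{k,l}$ by $C$ times the $r$-variation of $\bZ(\bw^n)$ over these layers, plus $C(\sum_{k\le t<l}|\theta_t^n|^2)^{1/2}$. As $r>2$, the norms $\tn{\bW^n}_r$ are bounded. So $(\bw^n)$ is robustly stable of order $r$, and Step~2 identifies its limit.
\end{proof}

\appendix
\section{Networks with matrix weights}\label{app}

In convolutional and sequence models, one weight matrix acts on the features at several positions. Consider
\[
X_{k+1}=X_k+\theta_k\,\sigma(X_k),\qquad X_k\in\R^{n\times T},\quad\theta_k\in\R^{n\times n},
\]
where $\sigma\colon\R^{n\times T}\to\R^{n\times T}$ is of class $C^K_{\mathrm b}$ and may mix entries. This is a special case of \eqref{eq:net}, with $d=n^2$.

\begin{proposition}
Let $T\ge q+4$. Theorems~\ref{thm:main} and~\ref{thm:robust} remain true if only networks of this form are admitted, with $\|f\|$ replaced by the $C^K_{\mathrm b}$ norm of $\sigma$.
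\end{proposition}

\begin{proof}
The upper bounds pass to subclasses. The lower bounds use only the systems of Lemma~\ref{lem:steps} and of \eqref{eq:tower}--\eqref{eq:xi}, which we may take to have $T$ real coordinates. In these systems each coordinate is driven by a single weight:
\[
\bx^t_{k+1}=\bx^t_k+F_t(\bx_k)\,\theta_k^{i_tj_t},\qquad1\le t\le T.
\]
Let $\pi(X)=(X_{i_t,t})_{t\le T}$. Define $\sigma(X)_{j,t}=F_t(\pi(X))$ if $j=j_t$, and $\sigma(X)_{j,t}=0$ otherwise. Then $\pi(X_k)$ solves the system above. Since $\pi$ is a coordinate projection, the Lipschitz constant of $X_0\mapsto X_N$ is at least that of $\bx_0\mapsto\bx_N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BaG} I.~Bailleul and M.~Gubinelli, \emph{Unbounded rough drivers}, Ann. Fac. Sci. Toulouse Math. 26 (2017).

\bibitem{BFT} C.~Bayer, P.~Friz and N.~Tapia, \emph{Stability of deep neural networks via discrete rough paths}, SIAM J. Math. Data Sci. 5 (2023); arXiv:2201.07566.

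\bibitem{BNP} F.~Benning, I.~Nourdin and G.~Peccati, \emph{Correlated initialization of deep residual networks}, arXiv:2609.03589.

\bibitem{BoG} H.~Boedihardjo and X.~Geng, \emph{Tail asymptotics of the Brownian signature}, Trans. Amer. Math. Soc. 372 (2019).

\bibitem{BGLY} H.~Boedihardjo, X.~Geng, T.~Lyons and D.~Yang, \emph{The signature of a rough path: uniqueness}, Adv. Math. 293 (2016).

\bibitem{BGS} H.~Boedihardjo, X.~Geng and N.~Souris, \emph{Path developments and tail asymptotics of signature for pure rough paths}, Adv. Math. 364 (2020).

\bibitem{CLL} T.~Cass, C.~Litterer and T.~Lyons, \emph{Integrability and tail estimates for Gaussian rough differential equations}, Ann. Probab. 41 (2013).

\bibitem{CCRX} A.-S.~Cohen, R.~Cont, A.~Rossier and R.~Xu, \emph{Scaling properties of deep residual networks}, ICML 2021.

\bibitem{Dav} A.~M.~Davie, \emph{Differential equations driven by rough paths: an approach via discrete approximation}, Appl. Math. Res. Express (2008).

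\bibitem{DGHT} A.~Deya, M.~Gubinelli, M.~Hofmanov\'a and S.~Tindel, \emph{A priori estimates for rough PDEs with application to rough conservation laws}, J. Funct. Anal. 276 (2019).

\bibitem{DET} J.~Diehl, K.~Ebrahimi-Fard and N.~Tapia, \emph{Time-warping invariants of multidimensional time series}, Acta Appl. Math. 170 (2020).

\bibitem{FV} P.~Friz and N.~Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.

\bibitem{FZ} P.~Friz and H.~Zhang, \emph{Differential equations driven by rough paths with jumps}, J. Differential Equations 264 (2018).

\bibitem{GS} P.~Gassiat and F.~Suciu, \emph{A gradient flow on control space with rough initial condition}, arXiv:2407.11817.

\bibitem{HL} B.~Hambly and T.~Lyons, \emph{Uniqueness for the signature of a path of bounded variation and the reduced path group}, Ann. of Math. 171 (2010).

\bibitem{HZRS} K.~He, X.~Zhang, S.~Ren and J.~Sun, \emph{Deep residual learning for image recognition}, CVPR 2016.

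\bibitem{Lyo} T.~Lyons, \emph{Differential equations driven by rough signals}, Rev. Mat. Iberoamericana 14 (1998).

\bibitem{MFBV} P.~Marion, A.~Fermanian, G.~Biau and J.-P.~Vert, \emph{Scaling ResNets in the large-depth regime}, arXiv:2206.06929.

\bibitem{SA} H.~Shugart and J.~Altschuler, \emph{Negative stepsizes make gradient-descent-ascent converge}, preprint, 2025.

\bibitem{Woj} M.~Wojtkowski, \emph{Invariant families of cones and Lyapunov exponents}, Ergodic Theory Dynam. Systems 5 (1985).

\bibitem{Zha} H.~Zhang, D.~Yu, M.~Yi, W.~Chen and T.-Y.~Liu, \emph{Stabilize deep ResNet with a sharp scaling factor $\tau$}, arXiv:1903.07120.

\end{thebibliography}
\end{document}
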